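# Straight Flows under SDE Inference: A Dimension-Free Barrier and Sharp Rates with Spare Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching reinforcement learning (RL) trains with an SDE and deploys with an ODE. Su et al. proved that the two samplers nearly agree when the velocity is close to that of the independent linear path. We determine how far this guarantee extends to straight flows, whose ODE is solved exactly by one Euler step. For uniform data on the vertices of a large enough cube, every straight flow has error bounded below by a constant, in every dimension. Spare coordinates change the answer. For bounded data in a fixed subspace of $\mathbb R^d$, the least error is $\exp(-\Theta(d^{2/3}))$ in the worst case. It is $\exp(-\Theta(d^{4/5}))$ for every finitely supported target with at least two atoms. The lower bounds assume linear growth of the velocity and no bound on its derivatives. The upper bounds come from explicit straight flows.

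## 1 Introduction

Flow Matching (FM) [2, 3] generates samples by integrating a learned velocity. RL methods such as Flow-GRPO [4] replace this ODE by an SDE during training, which supplies exploration and likelihood ratios. They return to the ODE at deployment because it is cheaper.

Su et al. [1] justify this exchange. If a regular velocity has FM error $\epsilon$ relative to the independent linear path, its ODE and SDE laws differ by $O(\sqrt\epsilon)$ in total variation (TV). Reward improvements then transfer up to the same error.

However, the cheapest models to deploy generally fall outside this theorem. These are *straight* flows, the goal of reflow [3]. A straight flow has zero conditional FM loss for its own coupling, but that coupling is deterministic. This alone does not rule out agreement: for a planar standard Gaussian target, coupling by a quarter turn gives a straight flow whose two samplers agree exactly [5]. We ask how well the *best* straight flow can do on other targets.

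**Contributions.** We prove three results, summarized in Table 1.

- **A Dimension-Free Barrier.** On a hypercube, no straight flow both generates the data and keeps the two samplers close (Theorem 4.1).
- **Lower Bounds with Spare Coordinates.** For data padded with zeros, we bound the error below by locating complex zeros of the reference density along each trajectory (Theorem 4.2).
- **Matching Straight Flows.** We construct flows that attain both exponents (Theorem 4.3). They use $m$ spare coordinates, each moving linearly, to simulate one coordinate moving along a polynomial of degree $m$.

| Target in $\mathbb R^d$ | Least error of a straight flow |
|---|---|
| Uniform on $\{-a,a\}^d$, with $aT/(1-T)$ large | $\Theta(1)$ |
| Worst law on the unit ball of a fixed subspace | $\exp(-\Theta(d^{2/3}))$ |
| Any fixed law on that ball with finitely many atoms, at least two | $\exp(-\Theta(d^{4/5}))$ |

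*Table 1: Optimal error in the sense of Definition 3.2. Here $T$ is the early stopping time.*

**Related Works.** Appendix A discusses the closest results and the sources of our techniques.

**Organization.** Section 2 recalls the two samplers. Section 3 formulates the problem, Section 4 states the theorems, and Section 5 discusses their scope. Appendices B–D contain the proofs.

## 2 Preliminaries

**Flow Matching.** Let $\gamma_d$ denote the standard Gaussian law on $\mathbb R^d$. We identify laws with their densities. For a target $p_1$, the reference path $p_t^\star$ is the law of $(1-t)X_0+tX_1$, where $X_0\sim\gamma_d$ and $X_1\sim p_1$ are independent. Its velocity is
$$u(x,t)=\mathbb E[X_1-X_0\mid (1-t)X_0+tX_1=x].$$

**ODE and SDE Inference.** Fix $0<T<1$ and a positive schedule $\lambda\in C^1([0,T])$. As in [1], a velocity $v$ drives two processes started from $\gamma_d$:
$$dY_t=v(Y_t,t)\,dt,$$
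$$dZ_t=\Big[\Big(1+\frac{\lambda_tt}{2(1-t)}\Big)v(Z_t,t)-\frac{\lambda_t}{2(1-t)}Z_t\Big]dt+\sqrt{\lambda_t}\,dW_t .$$
Write $p_t$ and $q_t$ for their laws. For bounded targets and $v=u$, diffusion–flow duality gives $p_t=q_t=p_t^\star$ for all $t\le T$ [1, Appendix C].

## 3 Diffusion–Flow Duality for Straight Flows

### 3.1 The Optimal Error

Fix $M\ge2$. All targets below satisfy $|X_1|\le M\sqrt d$.

**Definition 3.1 (Admissible and Straight Velocities).** A velocity $v\in C^1(\mathbb R^d\times[0,T];\mathbb R^d)$ is *admissible* if
$$(1-t)|v(x,t)|\le M(\sqrt d+|x|).$$
It is *straight* if its flow map at each time $t\le T$ is $x\mapsto x+tv(x,0)$.

**Definition 3.2 (Error).** Set
$$\mathsf{Err}(v)=\max\Big\{\mathrm{TV}(p_T,p_T^\star),\ \sup_{t\le T}\mathrm{TV}(p_t,q_t)\Big\}.$$
Let $\mathsf{Opt}(p_1)$ be the infimum of $\mathsf{Err}(v)$ over admissible straight $v$. For a law $\nu$ on $\mathbb R^k$, let $\mathsf{Opt}_d(\nu)$ be this infimum when $\nu$ is padded with $d-k$ zero coordinates.

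The first term asks that the ODE generate the data. The second asks for duality at every stopping time. Equivalently, it is the largest terminal mismatch over training windows that use the SDE on $[0,t]$ and the ODE afterwards, since the remaining flow is a bijection. Under the hypotheses of [1], the proof there gives $\mathsf{Err}=O(\sqrt\epsilon)$.

### 3.2 Reduction to Polynomials

Rescale time and space by
$$s=\frac t{1-t},\quad S=\frac T{1-T},\quad y=\frac x{1-t},\quad \ell_s=\frac{\lambda_t}2,\quad D_s(y)=x+(1-t)v(x,t).$$
Admissibility gives $|D_s(y)|\le(M+1)(\sqrt d+|y|)$. The samplers become
$$dY_s=D_s(Y_s)\,ds,\qquad dZ_s=[(1+s\ell_s)D_s(Z_s)-\ell_sZ_s]\,ds+\sqrt{2\ell_s}\,dB_s. \tag{3.1}$$
Denote the rescaled laws by $P_s,Q_s,P_s^\star$. Thus $P_s^\star$ is the law of $X_0+sX_1$. Rescaling preserves TV.

For straight $v$, the rescaled flow is $F_s(\xi)=\xi+s\Phi(\xi)$, where $\Phi=D_0$. Define
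$$J_s(\xi)=\det(I+s\nabla\Phi(\xi))>0,\qquad \Psi_s(\xi)=P_s^\star(F_s(\xi))/\gamma_d(\xi).$$
A change of variables gives
$$J_s\Psi_s=\frac{P_s^\star}{P_s}\circ F_s,\qquad \|P_s-P_s^\star\|_1=\mathbb E_{\xi\sim\gamma_d}|1-J_s\Psi_s|. \tag{3.2}$$
For each $\xi$, the function $s\mapsto J_s$ is a polynomial of degree at most $d$. Lemma B.1 shows that a small error forces $P_s$ to be close to $P_s^\star$. So this polynomial must approximate $1/\Psi_s$.

## 4 Theoretical Analysis

Positive constants $c,C$ may change between lines and depend on $T,\lambda,M$. For padded targets they may also depend on $k$, and on $\nu$ where stated. They never depend on $d$ or $v$.

### 4.1 A Dimension-Free Barrier

**Theorem 4.1 (Barrier on the Hypercube).** Suppose $10^4(1-T)/T\le a\le M$, and let $p_1$ be uniform on $\{-a,a\}^d$. Then $\mathsf{Opt}(p_1)\ge c$ for every $d\ge1$.

*Proof.* See Appendix B. ∎

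The bound covers all admissible straight flows, however they are trained and however large their Lipschitz constants are.

### 4.2 Sharp Rates with Spare Coordinates

Fix $k$, and let $\mathcal P_k$ be the set of laws on the closed unit ball of $\mathbb R^k$. In each part (ii) below, the constant and the threshold on $d$ may depend on $\nu$.

**Theorem 4.2 (Lower Bounds).** For all large $d$:

(i) some $\nu\in\mathcal P_k$ has $\mathsf{Opt}_d(\nu)\ge\exp(-Cd^{2/3})$;

(ii) every $\nu\in\mathcal P_k$ other than a point mass has $\mathsf{Opt}_d(\nu)\ge\exp(-Cd^{4/5})$.

*Proof.* See Appendix C. ∎

**Theorem 4.3 (Matching Constructions).** For all large $d$:

(i) every $\nu\in\mathcal P_k$ has $\mathsf{Opt}_d(\nu)\le\exp(-cd^{2/3})$;

(ii) every finitely supported $\nu\in\mathcal P_k$ has $\mathsf{Opt}_d(\nu)\le\exp(-cd^{4/5})$.

*Proof.* See Appendix D. ∎

Appending a coordinate on which $D_s=0$ preserves admissibility, straightness and the error. Hence $\mathsf{Opt}_d$ is nonincreasing in $d$. As $\delta\to0$, the dimension needed for error $\delta$ is therefore $\Theta(\log^{3/2}(1/\delta))$ in the worst case. For a fixed finite target with at least two atoms, it is $\Theta(\log^{5/4}(1/\delta))$.

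**Remark 4.1 (Consequence for Reward Transfer).** Suppose an admissible straight $v$ has $\mathrm{TV}(p_T,p_T^\star)\le\delta<\mathsf{Opt}(p_1)$. Then, for some stopping time and some binary reward, its SDE reward exceeds its ODE reward by more than $\delta$. The two rewards coincide at $u$. So a transfer bound that covers the update $u\to v$ must lose at least $\delta$. Conversely, between any two flows from Theorem 4.3(i), improvements in a $[0,1]$-valued reward transfer with loss at most $2\exp(-cd^{2/3})$. The two targets need not be close.

## 5 Discussion and Conclusion

The correctness theorem of [1] cannot be extended to straight flows for general targets. For bounded targets in a fixed subspace, suitably chosen straight flows recover its conclusion, and we have determined the optimal exponents.

The results concern continuous time and a positive $C^1$ schedule. This includes constant noise and noise proportional to $1-t$, but excludes schedules that are singular at $t=0$. The lower bounds use agreement at all stopping times; we do not settle agreement at $T$ alone. The constant $10^4$ is not optimized. The constructed flows oscillate rapidly and have very large Lipschitz constants, so they establish sharpness but are not a training method.

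# Appendix

## A Related Works

**SDE Inference beyond Independent Couplings.** The closest work is [5]. Its Theorem 2 shows that the usual score formula is compatible with the marginals of a coupling exactly when every pair of same-direction projections of the endpoints is independent. It also gives the quarter-turn example. Obzherin and Khrulkov [6] study marginal-preserving rotations, with exact one-step Gaussian examples in even dimension and an affine obstruction in odd dimension. We optimize the approximate agreement over all nonlinear straight flows. To our knowledge, neither the barrier nor the rates were known.

**Straight Flows.** Tsimpos and Marzouk [7] show that linear interpolation induces a straight flow only for deterministic couplings. Tsimpos, Sharp and Marzouk [8] construct processes with independent Gaussian endpoints and straight flows, and prove obstructions for well-separated modes. Those obstructions concern exact constructions from independent endpoints. Theorem 4.3 shows that a straight flow can still follow the independent path in TV, for any bounded multimodal target, after padding.

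**Techniques.** Polynomial dependence of $\det(I+s\nabla\Phi)$ on $s$ is the key to Milnor's proof of the hairy ball theorem [9]. The polynomial estimates are classical Bernstein theory [10]. Extra coordinates were used to avoid crossings in augmented neural ODEs [11]. Realizing interpenetrating motions by finely interleaved smooth flows goes back to Shnirelman [12]. Storing a latent choice through its conditional distribution function is the idea behind bits-back coding [13]. Step 2 of Appendix B.2 is a coupling by change of measure, as in [14].

## B Proof of Theorem 4.1

### B.1 Preliminaries

Let $v$ be admissible. Linear growth and Gronwall's inequality give
$$\mathbb E(\sqrt d+|Y|)^4\le Cd^2\quad\text{for }Y\sim P_s,\ Q_s\text{ or }P_s^\star,\quad s\le S. \tag{B.1}$$

Let $O_\tau f(y)=\mathbb Ef(e^{-\tau}y+\sqrt{1-e^{-2\tau}}\,G)$, with $G\sim\gamma_d$, be the Ornstein–Uhlenbeck semigroup. Its generator is $\mathcal L=\Delta-y\cdot\nabla$, and it sends $P_s^\star$ to $P^\star_{se^{-\tau}}$. Gaussian integration by parts gives
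$$|\nabla O_\tau f|\le\tau^{-1/2},\quad |\Delta O_\tau f|\le\sqrt d/\tau\qquad\text{if }|f|\le1, \tag{B.2}$$
$$|\nabla O_\tau f|\le d^{-1/2},\quad |\Delta O_\tau f|\le\tau^{-1/2}\qquad\text{if }\operatorname{Lip}(f)\le d^{-1/2}. \tag{B.3}$$
Put $R_{r,s}=O_{\int_r^s\ell}$. For bounded continuous $f$, Itô's formula applied to (3.1) yields
$$\int f\,dQ_s=\int R_{r_0,s}f\,dQ_{r_0}+\int_{r_0}^s(1+r\ell_r)\int D_r\cdot\nabla R_{r,s}f\,dQ_r\,dr. \tag{B.4}$$

The first lemma does not assume straightness.

**Lemma B.1 (Agreement Forces the Reference Path).** If $\mathsf{Err}(v)\le\delta$ with $0<\delta\le1$, then

(i) $\int_0^S\|P_s-P_s^\star\|_1\,ds\le C\sqrt d\,\delta^{1/12}$;

(ii) $W_2^2(P_s,P_s^\star)+W_2^2(Q_s,P_s^\star)\le Cd\,\delta^{1/12}$ for every $s\le S$.

*Proof.* Fix a continuous $f$ with $|f|\le1$, a time $s\in(0,S]$, and $h\in(0,1]$. For $r\in[s,S]$ set
$$f_r=O_{h+\log(r/s)}f,\qquad \Gamma_r=r^{-1}\mathcal Lf_r+D_r\cdot\nabla f_r.$$
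The integral $\int f_r\,dP_r^\star$ does not depend on $r$. Let $u_P(r)=\int f_r\,dP_r$ and $u_Q(r)=\int f_r\,dQ_r$. By (3.1),
$$u_P'=\int\Gamma_r\,dP_r,\qquad u_Q'=(1+r\ell_r)\int\Gamma_r\,dQ_r.$$
Consequently
$$u_P'=\frac{(u_Q-u_P)'}{r\ell_r}-\frac{1+r\ell_r}{r\ell_r}\int\Gamma_r\,d(Q_r-P_r). \tag{B.5}$$

By (B.2), $|\Gamma_r|\le CL_f(\sqrt d+|y|)/r$ with $L_f=1/h$. If $\operatorname{Lip}(f)\le d^{-1/2}$, then (B.3) allows $L_f=(dh)^{-1/2}$. Cauchy–Schwarz and (B.1) give
$$\int(\sqrt d+|y|)\,d|Q_r-P_r|\le C\sqrt{d\delta}.$$
Integrate (B.5) over $[s,S]$. Since $|u_Q-u_P|\le2\delta$, integration by parts bounds the first term by $C\delta/s$. Using also $\|P_S-P_S^\star\|_1\le2\delta$, we obtain
$$\Big|\int O_hf\,d(P_s-P_s^\star)\Big|\le CL_f\sqrt{d\delta}/s. \tag{B.6}$$

*(i)* Take $\tau=\delta^{1/6}$, $h=\delta^{1/4}$ and $s\ge\tau$. Integrating the bound on $\mathcal LO_\cdot f$ from (B.2) over a time interval of length $h$ gives
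$$|R_{s-\tau,s}(f-O_hf)|\le Ch(\sqrt d+|y|)/\tau.$$
Apply (B.4) to $f-O_hf$ with $r_0=s-\tau$. Then
$$\Big|\int(f-O_hf)\,dQ_s\Big|\le C\sqrt d\,(h/\tau+\sqrt\tau)\le C\sqrt d\,\delta^{1/12}.$$
Replacing $Q_s$ by $P_s$ costs at most $4\delta$. The corresponding integral for $P_s^\star$ is at most $\|P_s^\star-P^\star_{se^{-h}}\|_1\le Ch\sqrt d$ in absolute value. With (B.6), this gives $\|P_s-P_s^\star\|_1\le C\sqrt d\,\delta^{1/12}$. Times $s<\tau$ contribute at most $2\tau$ to the integral.

*(ii)* Suppose also that $\operatorname{Lip}(f)\le d^{-1/2}$, and take $h=\delta^{1/3}$. Under either law, $|f-O_hf|$ has mean at most $C\sqrt h$. So (B.6) gives
$$\Big|\int f\,d(P_s-P_s^\star)\Big|\le C\delta^{1/6}\qquad(s\ge\delta^{1/6}).$$
For smaller $s$ the same bound holds, because both laws are within $Cs\sqrt d$ of $\gamma_d$ in $W_1$. Replacing $P_s$ by $Q_s$ costs $2\delta$.

In each case, Kantorovich duality provides a coupling with $\mathbb E\min(1,V)\le C\delta^{1/6}$, where $V=|Y-Y'|/\sqrt d$. By (B.1),
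$$\mathbb EV^2\le\mathbb E\min(1,V)+\sqrt{\mathbb EV^4\,\Pr(V>1)}\le C\delta^{1/12}.\qquad∎$$

Write $s(\varphi)=S\sin^2(\varphi/2)$. Let $\Pi_\kappa$ be the Poisson kernel of the unit disc at radius $e^{-\kappa}$, normalized to have integral one. It is the $2\pi$-periodization of $\kappa/(\pi(\kappa^2+\varphi^2))$.

**Lemma B.2 (Poisson Bound).** Every nonzero polynomial $J$ of degree at most $d$ satisfies
$$\log|J(s(\varphi_0))|\le\kappa d+\int_{-\pi}^\pi\Pi_\kappa(\varphi_0-\varphi)\log|J(s(\varphi))|\,d\varphi.$$

*Proof.* The function $e^{id\varphi}J(s(\varphi))$ is a polynomial of degree at most $2d$ in $e^{i\varphi}$. Its modulus is therefore a constant times at most $2d$ factors $|1-ze^{i\varphi}|$ with $|z|\le1$. Put $w=ze^{i\varphi_0}$ and $r=e^{-\kappa}$. The Poisson average of the logarithm of such a factor is $\log|1-rw|$. Moreover,
$$|1-rw|^2-r|1-w|^2=(1-r)(1-r|w|^2)\ge0.$$
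Thus $\log|1-w|\le\log|1-rw|+\kappa/2$. Sum over the factors. ∎

### B.2 Main Proof of Theorem 4.1

Let $v$ be admissible and straight, with $\mathsf{Err}(v)\le\delta$. Here $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $d,v,a,s$. We derive a contradiction for small $\delta$.

Let $\mathcal I(x)$ be the mutual information between a uniform sign $X$ and $xX+G$, where $G\sim\gamma_1$. Then $\mathcal I(x)\le\min(\log2,x^2/2)$. Since $\log(1+z)\le\sqrt z$,
$$\log2-\mathcal I(x)=\mathbb E\log(1+e^{-2x(x+G)})\le e^{-x^2/2}.$$

**Step 1: The mean of $\log\Psi_s$.** We have
$$P_s^\star(y)=\gamma_d(y)e^{-da^2s^2/2}\prod_i\cosh(asy_i).$$
Hence $|\nabla\log P_s^\star|\le C(\sqrt d+|y|)$ and $|\log\Psi_s|\le C(d+|\xi|^2)$. The entropy of $P_s^\star$ exceeds that of $\gamma_d$ by $d\,\mathcal I(as)$. Lemma B.1(ii) and (B.1) therefore give
$$\mathbb E[-\log\Psi_s]=d(\mathcal I(as)+o(1)),\qquad \mathbb E(\log\Psi_s)^2\le Cd^2. \tag{B.7}$$

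**Step 2: An entropy bound at $\sigma=4/a$.** Note that $4/M\le\sigma\le S$. Take $\tau=\delta^{1/24}<\sigma$ and $\zeta=\int_{\sigma-\tau}^\sigma\ell$. By Lemma B.1(ii), we can choose $Z'\sim P^\star_{\sigma e^\zeta}$, independent of the Brownian increments after $\sigma-\tau$, such that
$$\mathbb E|Z_{\sigma-\tau}-Z'|^2\le Cd(\delta^{1/12}+\tau^2).$$
Variation of constants in (3.1) gives
$$Z_\sigma=e^{-\zeta}Z'+\int_{\sigma-\tau}^\sigma e^{-\int_r^\sigma\ell}\sqrt{2\ell_r}\,(dB_r+b_r\,dr),$$
where
$$\sqrt{2\ell_r}\,b_r=(1+r\ell_r)D_r(Z_r)+\tau^{-1}e^{-\int_{\sigma-\tau}^r\ell}(Z_{\sigma-\tau}-Z').$$
With $b$ replaced by zero, the expression for $Z_\sigma$ has law $P_\sigma^\star$.

For adapted $b$, the relative entropy of the law of $B+\int b$ with respect to Wiener measure is at most $\frac12\mathbb E\int|b_r|^2dr$ [15, Proposition 1]. Apply this conditionally on $Z'$, and then use data processing:
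$$\mathrm{KL}(Q_\sigma\|P_\sigma^\star)\le Cd(\tau+\delta^{1/12}/\tau)=o(1)\,d.$$

The negative part of $\log(Q_\sigma/P_\sigma^\star)$ has $Q_\sigma$-mean at most $\mathrm{TV}(Q_\sigma,P_\sigma^\star)$. By Pinsker's inequality, the positive part thus has mean at most $\varepsilon^2d$ for some positive $\varepsilon=o(1)$. Markov's inequality and $\mathrm{TV}(P_\sigma,Q_\sigma)\le\delta$ give
$$P_\sigma\{Q_\sigma>e^{\varepsilon d}P_\sigma^\star\}\le\varepsilon+\delta,\qquad P_\sigma\{P_\sigma>(1+\sqrt\delta)Q_\sigma\}\le2\sqrt\delta.$$
By (3.2), the set
$$\Omega=\{\xi:\log(J_\sigma\Psi_\sigma)\ge-(\varepsilon+\sqrt\delta)d\}$$
has Gaussian measure $1-o(1)$.

**Step 3: The contradiction.** Put $H(s)=d^{-1}\mathbb E[\log J_s\mid\Omega]$. Since $\mathbb E[J_s\Psi_s]=1$, Jensen's inequality gives $\mathbb E[\log(J_s\Psi_s)\mid\Omega]\le o(1)$. By (B.7), conditioning on $\Omega$ changes $\mathbb E\log\Psi_s$ by $o(1)\,d$. Hence
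$$H(s)\le\mathcal I(as)+o(1)\quad(s\le S),\qquad H(\sigma)\ge\log2-e^{-8}-o(1).$$

Let $\kappa=(aS)^{-1/2}\le1/100$ and $\varphi_0=2\arcsin(2\kappa)\le5\kappa$. Then $s(\varphi_0)=\sigma$. On $|\varphi|\le\kappa$ we have $as(\varphi)\le1/4$, so $\mathcal I(as(\varphi))\le1/32$. This interval has mass at least $2/(37\pi)>1/60$ under $\Pi_\kappa(\varphi_0-\cdot)$.

Average Lemma B.2 over $\Omega$. The integrals may be exchanged because $(\log J_s)_+\le J_s\Psi_s+|\log\Psi_s|$. We obtain
$$\log2-e^{-8}\le\frac1{100}+\log2-\frac{\log2-1/32}{60}+o(1).$$
But $(\log2-1/32)/60>0.011$, whereas $1/100+e^{-8}<0.0104$. This is impossible when $\delta$ is below a constant independent of $d$. ∎

## C Proof of Theorem 4.2

### C.1 Preliminaries

The filled Bernstein ellipse of $[0,S]$ is
$$\mathcal E_\kappa=\{s(\varphi):|\operatorname{Im}\varphi|\le\kappa\}=\{z\in\mathbb C:|z|+|z-S|\le S\cosh\kappa\}.$$
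For a polynomial $R$ of degree at most $n$, the classical Bernstein and Nikolskii inequalities state that
$$\sup_{\mathcal E_\kappa}|R|\le e^{\kappa n}\sup_{[0,S]}|R|\le e^{\kappa n}\frac{(n+1)^2}S\int_0^S|R|. \tag{C.1}$$

**Lemma C.1 (A Nearby Zero Prevents Approximation).** Let $\Psi$ be entire, with $|\Psi|\le e^{Kd}$ on $\{|s|\le4S\}$ and $\Psi\ge e^{-Kd}$ on $[0,S]$. Suppose $\Psi$ has a zero in $\mathcal E_\kappa$, where $\kappa\le1/2$. Then every polynomial $J$ of degree at most $d$ satisfies
$$\int_0^S|1-J\Psi|\ge cd^{-2}e^{-C\kappa d},$$
with constants depending only on $K,S$.

*Proof.* Call the integral $A$, and assume $A\le1$. Then $\int_0^S|J|\le(S+1)e^{Kd}$. By (C.1), $|J|\le e^{K'd}$ on $\mathcal E_{1/2}\subset\{|s|\le2S\}$ for some $K'=K'(K,S)$.

Let $\Psi^{[n]}$ be the degree-$n$ Taylor polynomial of $\Psi$ at zero. By Cauchy's estimate, on $\mathcal E_{1/2}$ we have
$$|J(\Psi-\Psi^{[n]})|\le\varepsilon_n:=e^{(K+K')d}2^{-n}.$$
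Apply (C.1) to $1-J\Psi^{[n]}$ at the zero of $\Psi$:
$$1-\varepsilon_n\le S^{-1}(n+d+1)^2e^{\kappa(n+d)}(A+S\varepsilon_n).$$
Take $n=Ld$. Since $e^{1/2}<2$, a large integer $L=L(K,S)$ makes the terms containing $\varepsilon_n$ sum to at most $1/2$. The claim follows. ∎

### C.2 Main Proof of Theorem 4.2

Let $v$ be admissible and straight, with $\mathsf{Err}(v)\le\delta\in(0,1]$. Write $x=\Phi(\xi)$, and let $\xi',x'$ denote the first $k$ coordinates. For $X\sim\nu$,
$$\Psi_s=e^{-s\xi\cdot x-s^2|x|^2/2}\,\mathbb E\exp\big(s(\xi'+sx')\cdot X-s^2|X|^2/2\big). \tag{C.2}$$
The event $|\xi|\le2\sqrt d$ has probability at least $1-e^{-d/2}$. On it, $|x|\le C\sqrt d$, so $s\mapsto\Psi_s$ satisfies the size conditions of Lemma C.1 with a constant $K$.

Suppose that $\Psi$ has a zero in $\mathcal E_\kappa$ for every $\xi$ in a subset $\Omega$ of this event. Then Lemma B.1(i), (3.2) and Lemma C.1 give
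$$C\sqrt d\,\delta^{1/12}\ge\gamma_d(\Omega)\,d^{-2}e^{-C\kappa d}. \tag{C.3}$$

**Part (i).** Let $b=d^{1/3}$. Let $\nu$ have atoms at $0$ and at the first basis vector, with masses in the ratio $1:e^{-b}$. By (C.2), $\Psi_s=0$ whenever $f(s)=i\pi$, where
$$f(s)=-b+s(\xi_1+sx_1)-s^2/2.$$

Take $\Omega=\{f(S)\ge b,\ |\xi|\le2\sqrt d\}$. The first condition says that the first coordinate of $F_S(\xi)$ is at least $2b/S+S/2$. This half-space has $P_S^\star$-probability at least $e^{-Cb^2}$. So either $\delta\ge e^{-Cb^2}/4$ and we are done, or $\gamma_d(\Omega)\ge e^{-Cb^2}/2$ for large $d$.

For $\xi\in\Omega$, the polynomial $f$ has a root $s_0\in(0,S)$. Write $f(s)=(s-s_0)l(s)$ with $l$ affine. Then $l(0)=b/s_0$ and $l(S)\ge b/(S-s_0)$. Therefore
$$f'(s_0)=l(s_0)\ge\frac bS\Big(\frac{S-s_0}{s_0}+\frac{s_0}{S-s_0}\Big)\ge\frac{bS}{2s_0(S-s_0)}.$$
The equation $f(s_0+z)=i\pi$ is quadratic in $1/z$, with roots summing to $f'(s_0)/(i\pi)$. It therefore has a solution with
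$$|z|\le\frac{2\pi}{f'(s_0)}\le\kappa\,\frac{s_0(S-s_0)}S,\qquad\kappa=\frac{4\pi}b.$$
For $r>0$ we have $|r+z|\le r+\operatorname{Re}z+|z|^2/(2r)$. Using this twice gives
$$|s_0+z|+|S-s_0-z|\le S+\frac{S|z|^2}{2s_0(S-s_0)}\le S(1+\kappa^2/8).$$
Thus $s_0+z\in\mathcal E_\kappa$. Now (C.3) gives $\delta\ge\exp(-C(b^2+d/b))$, which proves (i).

**Part (ii).** Choose a unit vector $\mathbf e$ such that $\mathbf e\cdot X$ is not constant. The entire function $\mathcal M(z)=\mathbb E\exp(z\,\mathbf e\cdot X)$ has exponential type. If it had no zero, Hadamard's theorem would give $\mathcal M(z)=e^{\mu z}$, making $\mathbf e\cdot X$ constant. Fix a circle that encloses a zero and passes through none.

Let $b=d^{2/5}$ and $\Omega=\{|\xi'-b\mathbf e|\le1,\ |\xi|\le2\sqrt d\}$. For large $d$, $\gamma_d(\Omega)\ge e^{-b^2}$. At $s=z/b$, the expectation in (C.2) equals
$$\mathcal M(z)+O(1/b+\sqrt d/b^2)=\mathcal M(z)+O(d^{-3/10}),$$
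uniformly on $\Omega$ and on the circle. By Rouché's theorem, $\Psi$ has a zero $s_*$ with $|s_*|\le C/b$.

Since $|s_*|+|s_*-S|\le S+2|s_*|$, this zero lies in $\mathcal E_\kappa$ with $\kappa=C/\sqrt b$. Now (C.3) gives $\delta\ge\exp(-C(b^2+d/\sqrt b))$, which proves (ii). ∎

## D Proof of Theorem 4.3

Let $m=d-k$. Put $\alpha=2/3$ in part (i) and $\alpha=4/5$ in part (ii). Set $n=\lfloor c_0m^\alpha\rfloor$ and $\delta=2^{-n}$, where $c_0>0$ is chosen below. We construct an admissible straight flow with error at most $C\delta$.

### D.1 Preliminaries

We first encode the target by a smooth $1$-periodic curve $g$ in the unit ball of $\mathbb R^k$.

For finitely supported $\nu$ with weights $\pi_i$, divide a period into arcs of lengths $\pi_i$. On the first fraction $1-\delta$ of the $i$th arc, let $g$ equal the $i$th atom. On the rest, let it move smoothly along a segment to the next atom, cyclically.

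In part (i), first round $\nu$ to a $\delta$-net of at most $(3/\delta)^k$ points. Merge every atom of mass below $\delta(\delta/3)^k$ into the heaviest atom, and then use the same construction.

In both cases, the law $\nu_g$ of $g(\theta)$ for uniform $\theta\in[0,1]$ satisfies
$$W_1(\nu_g,\nu)\le C\delta,\qquad \Lambda:=1+\sup|g'|\le C\delta^{-k-2}.$$
Define the smoothed density and the posterior density of $\theta$ by
$$\rho_s(y)=\int_0^1\gamma_k(y-sg(\theta))\,d\theta,\qquad w_s(y,\theta)=\frac{\gamma_k(y-sg(\theta))}{\rho_s(y)}.$$

The next lemma approximates the posterior distribution function by a map that is polynomial along each trajectory. The map is increasing for *every* $y$, which will prevent trajectories from crossing.

**Lemma D.1 (Polynomial Distribution Functions).** For small $c_0$ and large $m$, there are smooth bounded functions $A^{(1)},\dots,A^{(m)}$ of $(\xi,\theta)\in\mathbb R^k\times\mathbb R$, each $1$-periodic in $\theta$, with the following property. The maps
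$$\Theta_{s,y}(\theta)=\theta+\sum_{j=1}^ms^jA^{(j)}(y-sg(\theta),\theta),\qquad \widetilde w_s(y,\theta)=\partial_\theta\Theta_{s,y}(\theta)$$
satisfy, for all $s\in[0,S]$,
$$\widetilde w_s\ge\delta/2,\qquad \int\rho_s(y)\int_0^1|\widetilde w_s-w_s|\,d\theta\,dy\le C\delta. \tag{D.1}$$

*Proof.* **Step 1: An entire cutoff.** Set
$$\chi(y)=(1-\delta)e^{-y\cdot y/4}\sum_{j=0}^n\frac{(y\cdot y/4)^j}{j!}.$$
For real $y$, the Poisson tail bound gives $\delta\le1-\chi\le\delta(1+e^{|y|^2/4})$. Hence $\int(1-\chi)\rho_s\le C\delta$. Define
$$V_s(y,\theta)=\chi(y)\int_0^\theta(w_s(y,\theta')-1)\,d\theta',\qquad A_s(\xi,\theta)=V_s(\xi+sg(\theta),\theta).$$
Both functions are periodic in $\theta$ and vanish at $s=0$.

**Step 2: A region without poles.** Fix real $\xi$ and $\theta\in[0,1]$, and put $\beta=1+|\xi|$. At $y=\xi+sg(\theta)$ we have $w_s(y,\theta')=E_s(\theta')/\mathcal Z(s)$, where
$$E_s(\theta')=\exp\big(-s\tau(\theta')-s^2|g(\theta')-g(\theta)|^2/2\big),\qquad \mathcal Z(s)=\int_0^1E_s(\theta')\,d\theta',$$
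$$\tau(\theta')=\max_{\theta''}\xi\cdot g(\theta'')-\xi\cdot g(\theta')\in[0,2\beta].$$
For $s=s(\varphi)\in\mathcal E_\kappa$ with $\kappa\le1$, the real point $r=s(\operatorname{Re}\varphi)\in[0,S]$ satisfies
$$|s-r|\le C(\kappa^2+\kappa\sqrt r).$$

In part (i), take $\kappa=c/\beta$ with $c$ small. Then $|E_s/E_r-1|\le1/2$, so $|\mathcal Z(s)|\ge\mathcal Z(r)/2\ge e^{-C\beta}$.

In part (ii), take $\kappa=c/\sqrt\beta$. Then $|s-r|\le\varepsilon(r+1/\beta)$, where $\varepsilon=Cc\le1/2$. Differentiating $E$ along the segment from $r$ to $s$ gives
$$|E_s-E_r|\le C\varepsilon(r+1/\beta)(1+\tau)e^{-r\tau/2}\le C\varepsilon.$$
The maximum of $\xi\cdot g$ is attained at an atom, so $\tau$ vanishes on an arc of length at least $\frac12\min_i\pi_i$. Hence $\mathcal Z(r)\ge\frac12e^{-2S^2}\min_i\pi_i$. For small $c$ depending on $\nu$, we again have $|\mathcal Z(s)|\ge\mathcal Z(r)/2$.

In both cases, $w_s$ and $\nabla_yw_s=sw_s\,(g-\int gw_s)$, evaluated at $y=\xi+sg(\theta)$, extend holomorphically in $s$ to $\mathcal E_\kappa$. There they are bounded by $e^{C\beta}$.

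On the same set, $y\cdot y=|\xi|^2+O(\beta)$. Since $\sum_{j\le n}|z|^j/j!\le2^ne^{|z|/2}$, we get $|\chi|+|\nabla\chi|\le\delta^{-1}e^{C\beta-|\xi|^2/8}$. Consequently
$$|A_s|+|\nabla_\xi A_s|+|\partial_\theta A_s|\le C\Lambda\delta^{-1}e^{-\beta^2/10}\qquad(s\in\mathcal E_\kappa). \tag{D.2}$$

**Step 3: Interpolation.** Let $\widetilde A_s$ be the polynomial of degree at most $m$ in $s$ that interpolates $A_s$ at the Chebyshev nodes $s(\pi j/m)$, $0\le j\le m$. Zero is a node, so $\widetilde A_s=\sum_{j=1}^ms^jA^{(j)}$. The coefficients are smooth, bounded and periodic. Interpolation commutes with $\partial_\theta$ and $\nabla_\xi$, because the nodes are fixed.

For a function holomorphic and bounded by $K$ on $\mathcal E_\kappa$, the interpolation error on $[0,S]$ is at most $4Ke^{-\kappa m}/(e^\kappa-1)$ [10, Theorem 8.2]. By (D.2),
$$|\partial_\theta(\widetilde A_s-A_s)|+S\Lambda|\nabla_\xi(\widetilde A_s-A_s)|\le C\Lambda^2\delta^{-1}\beta e^{-\beta^2/10-\kappa m}\le C\Lambda^2\delta^{-1}e^{-c_1m^\alpha}.$$
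The last step uses $\beta^2+m/\beta\ge m^{2/3}$ in part (i), and $\beta^2+m/\sqrt\beta\ge m^{4/5}$ in part (ii). The constant $c_1$ does not depend on $\delta$. So the bound is at most $\delta/2$ when $c_0$ is small and $m$ is large.

With $A_s$ in place of $\widetilde A_s$, the map $\Theta_{s,y}$ would be $\theta+V_s(y,\theta)$. Therefore
$$|\widetilde w_s-(\chi w_s+1-\chi)|\le\delta/2.$$
Step 1 now gives (D.1). ∎

### D.2 Main Proof of Theorem 4.3

We use two further parameters. First choose $\eta>0$ small, with
$$\eta S\le1/2,\qquad 2\eta\le1-T,\qquad \eta\sqrt d\le\delta.$$
Step 2 may require it to be smaller. Then choose $N$ large.

**Step 1: The straight flow.** Write the initial point as $(\xi,\omega)\in\mathbb R^k\times\mathbb R^m$, and set $\theta=N\omega_1$. Let $U$ be the shift $(U\omega)_j=\omega_{j+1}$, with $\omega_{m+1}=0$. Define
$$\Phi(\xi,\omega)=\Big(g(\theta),\ -\eta U\omega+\frac1N\big(\eta^{1-j}A^{(j)}(\xi,\theta)\big)_{j=1}^m\Big).$$
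Let $(y,z)=F_s(\xi,\omega)=(\xi,\omega)+s\Phi(\xi,\omega)$, and put $\tilde z=(I-s\eta U)^{-1}z$. Then $|\tilde z-\omega|\le H/N$ for some $H$ independent of $N,s,\xi,\omega$.

The first row of $(I-s\eta U)^{-1}$ is $(1,s\eta,\dots,(s\eta)^{m-1})$. Hence
$$N\tilde z_1=\theta+\sum_{j=1}^ms^jA^{(j)}(\xi,\theta)=\Theta_{s,y}(\theta). \tag{D.3}$$
By (D.1), this equation determines $\theta$ smoothly from $(s,y,z)$. It then determines $\xi=y-sg(\theta)$ and the remaining coordinates of $\omega$. So $F_s$ is a diffeomorphism, and $D_s=\Phi\circ F_s^{-1}$ defines a smooth straight velocity.

Split $D_s=D_s^0+D_s^1$ into its first $k$ and last $m$ coordinates. For large $N$ we have $|\omega|\le2|z|+1$, and
$$|D_s^0|\le1,\qquad |D_s^1|\le2\eta(1+|z|). \tag{D.4}$$
In the original variables, $(1-t)|v|=|D_s-x|\le2(1+|x|)$. Thus $v$ is admissible.

**Step 2: The ODE marginals.** Let $\bar P_s=\rho_s\otimes\gamma_m$. Then $\|\bar P_s-P_s^\star\|_1\le sW_1(\nu_g,\nu)\le C\delta$.

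The pair $(y,\omega)$ has density $\rho_s(y)w_s(y,N\omega_1)\gamma_m(\omega)$. For fixed $y$, the map $\omega\mapsto\tilde z$ is triangular with Jacobian $\widetilde w_s$, by (D.3). So the $L^1$ distance between the law of $(y,\tilde z)$ and $\bar P_s$ is
$$\iint\rho_s\,|w_s\gamma_m(\omega)-\widetilde w_s\gamma_m(\tilde z)|\,d\omega\,dy.$$
This is at most
$$\iint\rho_s|w_s-\widetilde w_s|\gamma_m(\omega)\,d\omega\,dy+\int\sup_{|e|\le H/N}|\gamma_m(\tilde z-e)-\gamma_m(\tilde z)|\,d\tilde z.$$
The density of $N\omega_1\bmod1$ is at most $2$ for $N\ge1$. By (D.1), the first term is therefore at most $C\delta$. The second tends to zero as $N\to\infty$.

Finally, for small $\eta$, the linear map $I-s\eta U$ changes $\gamma_m$ by at most $\delta$ in $L^1$, uniformly in $s\le S$. We conclude that
$$\sup_{s\le S}\|P_s-\bar P_s\|_1\le C\delta. \tag{D.5}$$

**Step 3: The SDE marginals.** Define two fields, both zero in the last $m$ coordinates:
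$$\bar D_s=\int_0^1gw_s\,d\theta,\qquad \widetilde D_s=\int_0^1g\widetilde w_s\,d\theta.$$
The field $\bar D$ is that of the independent path for $\nu_g$. By duality, its SDE has marginals $\bar P_s$. Subtract the formulas (B.4) for $D$ and $\bar D$, with $r_0=0$, and decompose
$$Q_rD_r-\bar P_r\bar D_r=(Q_r-\bar P_r)D_r^0+Q_rD_r^1+\bar P_r(\widetilde D_r-\bar D_r)+\bar P_r(D_r^0-\widetilde D_r).$$
Write $e(r)=\|Q_r-\bar P_r\|_1$. By (D.4), (B.1) and (D.1), the first three terms have total $L^1$ norm at most $e(r)+C\delta$.

The fourth term oscillates. By (D.3), the nonzero block of $D_r^0$ is $g(\Theta_{r,y}^{-1}(N\tilde z_1))$. The function $g\circ\Theta_{r,y}^{-1}$ is $1$-periodic with mean $\int_0^1g\widetilde w_r$, and $\tilde z_1$ is $z_1$ plus a linear function of $z_2,\dots,z_m$. Neither depends on $N$. Periodic averaging in $z_1$ shows that $D_r^0-\widetilde D_r\to0$ weak-$*$ in $L^\infty$ as $N\to\infty$.

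Fix $h=\delta^2$. The family $\{\nabla O_hf:|f|\le1\}$ is bounded and equicontinuous, hence precompact in $L^1(\bar P_r)$. Therefore
$$\varepsilon_N(r):=\sup_{|f|\le1}\Big|\int(D_r^0-\widetilde D_r)\cdot\nabla O_hf\,d\bar P_r\Big|\longrightarrow0.$$
By (B.2), $\varepsilon_N\le2/\delta$. Dominated convergence gives $\int_0^S\varepsilon_N\le\delta$ for large $N$.

When $\int_r^s\ell\ge h$, we can write $R_{r,s}f=O_h\tilde f$ with $|\tilde f|\le1$. At these times the fourth term contributes at most $C\delta$ in total. The remaining times lie within $Ch$ of $s$, and by (B.2) they contribute at most $C\sqrt h=C\delta$. Taking the supremum over $|f|\le1$ gives
$$e(s)\le C\delta+C\int_0^s\frac{e(r)}{\sqrt{s-r}}\,dr.$$
Substituting this inequality into itself yields $e(s)\le C\delta+C\int_0^se(r)\,dr$. By Gronwall's inequality, $\sup_{s\le S}e(s)\le C\delta$.

Together with Step 2, this proves $\mathsf{Err}(v)\le C\delta\le\exp(-cd^\alpha)$ for large $d$. ∎
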